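# How Many Datapoints Does a Generalisation Bound Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the question: *how much data must a learner give up in order to certify its risk?* To certify risk $\varepsilon$ with failure probability $\delta$, a test set bound withholds about $\log(1/\delta)/\varepsilon$ points. We show that about $\log(1/\delta)$ points are enough. We first prove a PAC-Bayes bound whose prior is conditioned on making at most $t$ errors on the data used to evaluate the bound. It holds for every data distribution and certifies the posterior trained on all $N$ points. For *every* distribution over labelling rules, its expected value is within a factor $O(t\delta^{-1/t})$ of $\varepsilon_t+1/N$, where $\varepsilon_t$ is the smallest risk, in $L^t$ norm, that any algorithm attains from $N-t$ points and $t\ge2$. No valid bound can avoid the factor $\delta^{-1/t}$. On some tasks the new bound is $O(1/N)$, while the binomial tail test set bound and every bound from the generic PAC-Bayes theorem are $\Omega(1/\log N)$, however they are meta-learned. We then treat arbitrary classification algorithms, with no stability assumption. Although a leave-one-out error of zero certifies nothing, a leave-*two*-out error of zero certifies risk $O(1/N)$ for a derived classifier. Leaving out a few more points recovers the Chernoff bound for a test set as large as the whole dataset.

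## 1 Introduction

When data are scarce, learning and certification compete for the same points. Foong et al. (2021) examined this competition by fixing a distribution over tasks and meta-learning the algorithm, the prior and the form of the bound, so as to minimise the expected bound. The binomial tail test set bound was tightest. However, it spent 60% of the data on testing, and its predictor had about twice the risk of the PAC-Bayes predictor.

Their comparison covers two families of bounds, and both charge for data. A test set cannot be learned from, and PAC-Bayes charges, through the KL term, for whatever is learned from the points on which it is evaluated. We ask two questions about whether such charges are necessary. *First, for a given task distribution, how close can a distribution-free bound come to the risk of the best learner, which need not certify anything? Second, can an arbitrary algorithm be certified while withholding only a few points from it?*

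In Section 3, Theorem 1, we prove a new PAC-Bayes bound. In Theorem 2, we show that it keeps up with the best learner on every task distribution whose inputs are independent of the labelling rule. This class includes the tasks of Foong et al. and every Bayesian discriminative model. With $t=\lceil\log(1/\delta)\rceil\ge2$, the result reads
$$
\mathbb E[\text{bound from }N\text{ points}]\;\le\;O\big(\log\tfrac1\delta\big)\Big(\text{best }L^t\text{ risk from }N-t\text{ points}+\tfrac1N\Big).
$$
There is no assumption on the dimension, the noise or the learning curve. Theorem 3 shows that the trade-off between $t$ and $\delta$ is essentially forced, and that neither family studied by Foong et al. has this property.

In Section 4, we drop the prior and consider any classification algorithm. Theorem 4 shows that points which are misclassified after a few deletions behave like errors on an independent test set of size $N$. Theorem 5 tolerates occasional bad deletions, and yields a bound in terms of ordinary leave-one-out and leave-two-out errors.

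## 2 Background and Related Work

Let $S=(z_1,\dots,z_N)\sim D^N$, with $z_i=(x_i,y_i)$, and let $\ell(z,h)\in[0,1]$ be a loss. Write $R_D(h)=\mathbb E_{z\sim D}\,\ell(z,h)$ and $\overline R_D(Q)=\mathbb E_{h\sim Q}R_D(h)$. For a set of indices $J$, let $S-J$ be the dataset with those points removed. In *classification*, the label set is finite, a hypothesis gives a distribution $h(\cdot|x)$ over labels, and $\ell((x,y),h)=1-h(y|x)$. All maps are assumed measurable.

A *certificate* is a pair $(Q,b)$ computed from $S$, with $b\ge0$. It is *valid at level $\delta$* if $\Pr(\overline R_D(Q)>b)\le\delta$ for every $D$. A certificate may be tuned to a task distribution, but it must remain valid outside it.

**Test Set Bounds.** Suppose a classifier makes $k<m$ errors on $m$ held-out points. The *binomial tail bound* is the largest $p$ with $\Pr(\mathrm{Bin}(m,p)\le k)\ge\delta$ (Langford, 2005). It equals the $(1-\delta)$-quantile of the $\mathrm{Beta}(k+1,m-k)$ distribution, whose $t$-th moment is
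$$
\binom{k+t}{t}\Big/\binom{m+t}{t}.\tag{1}
$$
The *Chernoff bound* relaxes it to the largest $p$ with $m\,\mathrm{kl}(k/m,p)\le\log(1/\delta)$, where $\mathrm{kl}$ is the Bernoulli KL-divergence.

**PAC-Bayes Bounds.** Let the prior $P$ depend on $N-m$ points, and let $\hat R(Q)$ be the empirical Gibbs risk on the remaining $m$, the *risk set*. With probability at least $1-\delta$, for all $Q$ (Maurer, 2004),
$$
m\,\mathrm{kl}(\hat R(Q),\overline R_D(Q))\le \mathrm{KL}(Q\|P)+\log(2\sqrt m/\delta).\tag{2}
$$
Foong et al. (2021, Theorem 4 and Remark 2) prove that every bound obtained from the generic PAC-Bayes theorem of Germain et al. (2009) is at least
$$
\underline p:=\sup\{p\in[0,1]: m\,\mathrm{kl}(\hat R(Q),p)\le \mathrm{KL}(Q\|P)+\log(1/\delta)\}.\tag{3}
$$
Wu et al. (2024) reduce the cost of splitting by updating the prior recursively. The closest relatives of Theorem 1 are shell bounds (Langford & McAllester, 2004) and localised bounds (Catoni, 2007), which also measure complexity through hypotheses with small empirical error. We know of no guarantee like Theorem 2 for these methods.

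**Can a Few Held-Out Points Be Enough?** Without assumptions, cross-validation is known to be no worse than a single hold-out of the same size (Blum et al., 1999). Leave-one-out can fail completely (Kearns & Ron, 1999), and further limits on estimating risk are given by Gastpar et al. (2024), Luo and Barber (2024) and Nachum et al. (2025). These limits concern a prescribed algorithm. We avoid them by using the structure of the posterior in Section 3, and by changing the predictor in Section 4.

Several of our tools are borrowed. The leave-one-out symmetry argument is classical (Haussler, Littlestone & Warmuth, 1994). Its extension to $t$ extra points, giving the moments (1), is used by Campi and Garatti (2008). Their result, like later stable compression bounds (Hanneke & Kontorovich, 2021; Campi & Garatti, 2023), needs a structural property of the algorithm on all datasets. Averaging over splits appears in Wasserman et al. (2020), and our use of it was suggested by the set-pair inequality of Tuza (1987). Testing a prediction against deletions resembles techniques from differential privacy (Dwork & Lei, 2009; Thakurta & Smith, 2013). Passing to a spread subfamily, as in Theorem 5, comes from work on sunflowers (Alweiss et al., 2021).

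## 3 A PAC-Bayes Bound That Keeps Up with the Best Learner

Fix a prior $P$ and an integer $1\le t\le N$. Draw $h\sim P$ and, given $h$, mark each point $z_i$ as an *error* independently with probability $\ell(z_i,h)$. For the zero-one loss, these are the usual errors. The probability that the set of errors is exactly $J$ is
$$
Z_S(J):=\mathbb E_{h\sim P}\prod_{i\in J}\ell(z_i,h)\prod_{i\notin J}(1-\ell(z_i,h)).
$$
The posterior conditions on there being no errors:
$$
Q_S(\mathrm dh)\propto\prod_{i=1}^N(1-\ell(z_i,h))\,P(\mathrm dh).
$$
In classification, this is the Bayesian posterior. For $0\le m\le N$, let $W$ be a uniformly random $m$-subset of $[N]$, and define
$$
\Phi_m(S):=\mathbb E_W\left[\frac{Z_S(\varnothing)}{\sum_{J\subseteq W,\,|J|\le t}Z_S(J)}\right]\in[0,1].\tag{4}
$$
If $Z_S(\varnothing)=0$, set $\Phi_m(S)=0$ and $Q_S=P$.

**Theorem 1.** *For every $D$, $P$, $t$ and $m$,*
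$$
\mathbb E\Big[\Phi_m(S)\;\mathbb E_{h\sim Q_S}R_D(h)^t\Big]\le\binom{m+t}{t}^{-1}.\tag{5}
$$
*Consequently, for any fixed distribution $\pi$ on $\{0,\dots,N\}$, the certificate $(Q_S,b_\pi)$ is valid at level $\delta$, where*
$$
b_\pi(S):=\min\Big\{1,\ \Big(\delta\sum_m\pi_m\binom{m+t}{t}\Phi_m(S)\Big)^{-1/t}\Big\}.
$$

**Remark 1.** For the zero-one loss, the ratio in (4) is $\exp(-\mathrm{KL}(Q_S\|P_W))$. Here $P_W$ is the data-dependent prior $Q_{S-W}$, *further conditioned on making at most $t$ errors on the risk set $W$*. This prior has seen all the data. Gibbs posteriors at inverse temperature $\beta$ are also covered: apply the theorem to the loss $1-e^{-\beta\ell}\ge(1-e^{-\beta})\ell$.

Although $W$ may be large, the bound is controlled by what happens when at most $t$ points are left out. Define
$$
q(J):=\mathbb E_{h\sim Q_{S-J}}\prod_{i\in J}\ell(z_i,h),
$$
and let $\hat q_j$ be the average of $q(J)$ over all $j$-subsets of $[N]$. Thus $\hat q_1$ is the leave-one-out error, and $\hat q_j$ is an unbiased estimate of the $j$-th moment of the risk of a posterior sample trained on $N-j$ points.

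**Lemma 1.** *If $Z_S(\varnothing)>0$, then $\Phi_m(S)\ge1-\sum_{j=1}^t\binom mj\hat q_j$.*

We now turn to task distributions. Call a distribution $\mathcal T$ over classification tasks *discriminative* if a task is formed by drawing a labelling rule $h^*\sim P$ and, independently, an input distribution $\mu$. Data are then generated by $x\sim\mu$ and $y\sim h^*(\cdot|x)$. Our benchmark is
$$
\varepsilon_t(n):=\inf_A\Big(\mathbb E_{D\sim\mathcal T}\,\mathbb E_{S\sim D^n}\,R_D(A(S))^t\Big)^{1/t},
$$
where $A$ ranges over all learning algorithms, including those that know $\mathcal T$. In particular, $\varepsilon_1$ is the Bayes-optimal learning curve. Note that $\varepsilon_t(n)$ is nondecreasing in $t$ and nonincreasing in $n$.

**Theorem 2.** *Let $\mathcal T$ be any discriminative task distribution, use its $P$ as the prior, and put $\eta:=\varepsilon_t(N-t)+1/N$.*

1. *There is a $\pi$ such that $b_\pi\le9\,(2\,t!/\delta)^{1/t}\,\eta$ with probability at least $1/2$ under $\mathcal T$.*
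2. *If $t\ge2$, there is a $\pi$ such that $\mathbb E[b_\pi]\le150\,(t!/\delta)^{1/t}\,\eta$.*

*In both cases, $\pi$ depends only on $\eta$.*

For $t=1$, the median bound is at most $18(\varepsilon_1(N-1)+1/N)/\delta$. For $t=\lceil\log(1/\delta)\rceil$, we have $(t!/\delta)^{1/t}\le et$, which gives the inequality in the introduction.

**Remark 2.** No accuracy is sacrificed. The plurality vote of $Q_S$ is the Bayes-optimal classifier for all $N$ points, and its risk is at most $2\overline R_D(Q_S)$, so it is certified by $2b_\pi$.

**Remark 3.** If $(Q',b')$ is any certificate computed from $N-t$ points and valid at level $N^{-t}$, then $\varepsilon_t(N-t)\le\mathbb E[b'^{\,t}]^{1/t}+1/N$. Theorem 2 therefore competes with every such certificate, whatever technique was used to prove it.

Our next result shows what cannot be improved, and what the earlier bounds miss. It is proved in Appendix B.

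**Theorem 3.** *Let $\delta\le1/16$ and $N\ge2$. There are noiseless, binary, discriminative task distributions with the following properties.*

1. *If $N>\log_2(1/\delta)$, there is one with $\varepsilon_t(N-t)\le(8\delta)^{1/t}$ for all $t$, on which every certificate valid at level $\delta$ has $\Pr(b\ge1/2)\ge1/2$.*
2. *If $t=\lceil\log(1/\delta)\rceil$ and $N>t\lceil\log_2N\rceil$, there is one with $\varepsilon_t(N-t)\le1/N$, on which both $\underline p$ and the binomial tail bound have expectation at least $1/(20\lceil\log_2N\rceil)$. This holds for every split size, data-dependent prior and learning algorithm.*

By part 1, the factor multiplying $\eta$ in Theorem 2 must be $\Omega(\min\{\delta^{-1/t},N\})$ for any method. On the tasks of part 2, Theorem 2 gives $\mathbb E[b_\pi]=O(\log(1/\delta)/N)$. For fixed $\delta$, this improves on both meta-learned families by a factor of order $N/\log N$.

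We close the section with the remaining proofs.

*Proof of Theorem 1.* It suffices to prove (5) for a fixed $W$. Extend $S$ to $B\sim D^{N+t}$, and let $T$ be the set of the $t$ new indices. We use the convention $0/0=0$. Since the new points are independent of $S$ and of each other,
$$
\mathbb E[Z_B(T)\mid S]=Z_S(\varnothing)\,\mathbb E_{h\sim Q_S}R_D(h)^t .
$$
If the errors in $B$ form a $t$-subset of $W\cup T$, then the errors in $S$ form a subset of $W$ of size at most $t$. Hence
$$
\sum_{J\subseteq W,\,|J|\le t}Z_S(J)\;\ge\sum_{E\subseteq W\cup T,\,|E|=t}Z_B(E)=:\Sigma .
$$
The left side of (5) is therefore at most $\mathbb E[Z_B(T)/\Sigma]$. By exchangeability, the $\binom{m+t}t$ ratios $Z_B(E)/\Sigma$ have the same expectation. They sum to at most one, which proves (5).

For validity, multiply (5) by $\pi_m\binom{m+t}t$ and sum over $m$. Then use $\overline R_D(Q_S)^t\le\mathbb E_{h\sim Q_S}R_D(h)^t$ and Markov's inequality. ∎

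*Proof of Lemma 1.* We have $q(J)=Z_S(J)/\sum_{J'\subseteq J}Z_S(J')$. When $J\subseteq W$ and $|J|\le t$, every term of this denominator also occurs in the denominator of (4). So one minus the ratio in (4) is at most the sum of $q(J)$ over nonempty $J\subseteq W$ with $|J|\le t$. Average over $W$. ∎

*Proof of Theorem 2.* The proof has three steps. We bound the means of the $\hat q_j$, deduce part 1 from a single $m$, and deduce part 2 from a geometric mixture. Under $\mathcal T$, we have $Z_S(\varnothing)>0$ almost surely.

**Means.** Fix $j\le t$. Let $S'$ consist of $N-j$ points, let $g=A(S')$ for an arbitrary algorithm $A$, and let $h\sim Q_{S'}$. Write $d(h,h')$ for the probability that labels drawn independently from $h$ and $h'$ differ at $x\sim\mu$. Then
$$
R_D(h)=d(h^*,h)\le d(h^*,g)+d(h,g).
$$
Because $Q_{S'}$ is the conditional law of $h^*$ given $(S',\mu)$, both terms on the right are distributed as $R_D(g)$. This is the usual comparison of the Gibbs and Bayes learners (Haussler, Kearns & Schapire, 1994). Minkowski's inequality and an infimum over $A$ give
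$$
\mathbb E\,\hat q_j=\mathbb E\,R_D(h)^j\le\big(2\varepsilon_t(N-t)\big)^j\le(2\eta)^j.\tag{6}
$$

**Part 1.** Let $\pi$ be the point mass at $m=\lfloor1/(9\eta)\rfloor\le N$. By Lemma 1 and (6),
$$
\mathbb E[1-\Phi_m]\le(1+2\eta)^m-1\le e^{2/9}-1<\tfrac14 .
$$
So $\Phi_m\ge1/2$ with probability at least $1/2$. Conclude using $\binom{m+t}t\ge(m+1)^t/t!$ and $m+1\ge1/(9\eta)$.

**Part 2.** Let $\hat\rho:=\max_{j\le t}\hat q_j^{1/j}$. For $j\ge2$, we have $\hat q_j^{2/j}\le(4\eta)^2(1+\hat q_j/(4\eta)^j)$. Hence, by (6),
$$
\mathbb E\max_{2\le j\le t}\hat q_j^{2/j}\le16\eta^2\Big(1+\sum_{j\ge2}2^{-j}\Big)=24\eta^2 .
$$
Lemma A.1 (Appendix A) gives $\mathbb E\,\hat q_1^2\le11\eta^2$. Therefore $X:=\max\{1,\hat\rho/(6\eta)\}$ satisfies $\mathbb EX^2\le2$.

Let $\pi$ place weight $2^{-k-1}$ on $m_k=\lfloor2^{-k}/(15\eta)\rfloor$ for each $k\ge0$. Consider the $k$ with $X\le2^k<2X$. Then $m_k\hat\rho\le2/5$, so Lemma 1 gives $\Phi_{m_k}\ge2-e^{2/5}>1/2$. Also $m_k+1\ge1/(30X\eta)$ and $\pi_{m_k}\ge1/(4X)$. Keeping only this term of the sum, and using $t\ge2$,
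$$
b_\pi\le30X\eta\,(8X\,t!/\delta)^{1/t}\le30\sqrt8\,X^{3/2}\,(t!/\delta)^{1/t}\eta .
$$
Finally, $\mathbb EX^{3/2}\le2^{3/4}$ and $30\sqrt8\cdot2^{3/4}<150$. ∎

## 4 Certifying Arbitrary Classification Algorithms

Now let $f$ be any classification algorithm. We require only that it accept datasets of every size and ignore their order. This can be arranged by sorting the input and fixing any random seed.

**Fragile Points.** Suppose first that $f$ returns deterministic classifiers. Call $i$ *fragile* in $S$ if $f(S-I)(x_i)\ne y_i$ for some set $I\ni i$ with $|I|\le2t$. Let $\kappa_t(S)$ be the number of fragile points.

We certify a classifier derived from $f$. Say that a set $J$ with $|J|\le t$ *supports* the label $y$ at $x$ if
$$
f(S-(J\cup J'))(x)=y\quad\text{for every }J'\text{ with }|J'|\le t .
$$
At most one label is supported. Indeed, if $J$ supports $y$ and $J'$ supports $y'$, then both labels equal $f(S-(J\cup J'))(x)$. Let $g_S(x)$ be the supported label if there is one, and $f(S)(x)$ otherwise. Thus $g_S$ agrees with $f(S)$ wherever $t$ deletions cannot change the prediction.

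**Theorem 4.** *For every $f$, $D$, $t\ge1$ and $0\le k<N$,*
$$
\mathbb E\big[R_D(g_S)^t\,\mathbb 1[\kappa_t(S)\le k]\big]\le\binom{k+t}{t}\Big/\binom{N+t}{t}.
$$

The right side is the moment (1) for $k$ errors on a test set of size $N$. Yet no run of $f$ omits more than $2t$ points.

**Corollary 1.** *Let $\frac{k+1}{N+1}<p<1$ and $t=\lfloor(Np-k)/(1-p)\rfloor$. Then*
$$
\Pr\big(\kappa_t(S)\le k\ \text{ and }\ R_D(g_S)\ge p\big)\le\exp\Big(-(N+1)\,\mathrm{kl}\big(\tfrac{k+1}{N+1},p\big)\Big).
$$

This is the Chernoff bound for $k+1$ errors on $N+1$ test points. When the right side equals $\delta\le1/2$ and $p\le1/2$, we have $t=O(\sqrt{k\log(1/\delta)}+\log(1/\delta))$.

**Tolerating Bad Deletions.** A single bad deletion makes a point fragile. To relax this, we let the deletions be random. A random tuple $I$, whose entries are indices or the blank symbol $*$, is *$K$-spread* if
$$
\Pr(I_\gamma=v_\gamma\text{ for all }\gamma\in\Gamma)\le K^{-|\Gamma|}
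$$
for every set of positions $\Gamma$ and all indices $(v_\gamma)_{\gamma\in\Gamma}$. Replacing entries by blanks preserves this property. Write $S-I$ for $S$ without the indices occurring in $I$.

The algorithm may now return stochastic classifiers. Define the worst-case cross-validation error
$$
\mathrm{CV}_K(S):=\sup_I\ \mathbb E\big[\mathbb 1[I_1\ne*]\;\ell(z_{I_1},f(S-I))\big],
$$
where the supremum is over $K$-spread tuples of length $2t$.

Say that a $K$-spread tuple $J$ of length $t$ *supports* $y$ at $x$ if $\mathbb E\,f(S-J-J')(y|x)>1/2$ for every independent $K$-spread tuple $J'$ of length $t$. Playing two such tuples against each other shows, as before, that at most one label is supported. Let $g^K_S(x)$ be that label, or a fixed default label if there is none.

**Theorem 5.** *For every $f$, $D$, $t\ge1$ and $K>4t$,*
$$
\mathbb E\big[R_D(g^K_S)^t\,\mathbb 1[\mathrm{CV}_K(S)\le\tfrac14]\big]\le(K/N)^t .
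$$

Let $\hat r_j$ denote the ordinary leave-$j$-out error of $f$, averaged over all $j$-subsets.

**Corollary 2.** *Fix $r\ge1/N$ and $t\le N/2$, and let $K=6tNr$. Then*
$$
\Pr\big(\hat r_j\le r^j\text{ for all }j\le2t,\ \text{ and }\ R_D(g_S^K)>6t\,r\,\delta^{-1/t}\big)\le\delta .
$$
*In particular, a leave-one-out error of at most $r$ and a leave-two-out error of at most $r^2$ certify risk $6r/\delta$, for any algorithm.*

**Remark 4.** Both the second held-out point and the square are needed. Let $x$ be uniform on $[0,1]$, with $y=+1$ for $x>w$ and $y$ a fair sign otherwise. Every classifier has risk at least $w/2$. Let $f$ predict $+1$ for $x>w$, and the product of its training labels otherwise. With probability at least $1/2$, the product of all $N$ labels is $+1$. In that case $\hat r_1=0$ and $\hat r_2\le\hat w^2$, where $\hat w$ is the fraction of inputs in $[0,w]$.

The proofs of both theorems start from the same identity. Let $g_S$ be a deterministic classifier and $\mathcal E$ an event, both invariant to the order of $S$. Draw $B\sim D^{N+t}$. Let $\mathcal F$ be the family of $t$-sets $T$ such that $B-T\in\mathcal E$ and $g_{B-T}$ misclassifies every point of $T$. By independence and exchangeability,
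$$
\mathbb E\big[R_D(g_S)^t\,\mathbb 1[S\in\mathcal E]\big]=\mathbb E|\mathcal F|\Big/\binom{N+t}t.\tag{7}
$$

*Proof of Theorem 4.* Take $\mathcal E=\{\kappa_t\le k\}$, and suppose $T'\in\mathcal F$. We claim that for every $T\in\mathcal F$, each $i\in T\setminus T'$ is fragile in $B-T'$.

Suppose not, and let $J=T'\setminus T$. For any set $J'$ of at most $t$ indices of $B-T$,
$$
(B-T)-(J\cup J')=(B-T')-I,\qquad\text{where }I=(T\cup J')\setminus T'.
$$
Since $i\in I$ and $|I|\le2t$, the algorithm predicts $y_i$ at $x_i$ from this dataset. So $J$ supports $y_i$ in $B-T$, and $g_{B-T}(x_i)=y_i$. This contradicts $T\in\mathcal F$.

Every member of $\mathcal F$ thus lies in the union of $T'$ and at most $k$ fragile points. Hence $|\mathcal F|\le\binom{k+t}t$, and (7) completes the proof. ∎

*Proof of Corollary 1.* Let $\psi(u)=\log\frac{k+u}{p(N+u)}$. By Theorem 4 and Markov's inequality, the log-probability is at most $\sum_{j=1}^t\psi(j)$. The function $\psi$ is increasing and vanishes at $u^*=(Np-k)/(1-p)\in[t,t+1)$, so this sum is at most $\int_1^{u^*}\psi$. An antiderivative of $\psi$ is $(N+u)\,\mathrm{kl}(\frac{k+u}{N+u},p)$, which vanishes at $u^*$. ∎

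*Proof of Theorem 5.* Take $\mathcal E=\{\mathrm{CV}_K\le1/4\}$. By (7), it suffices to show that $|\mathcal F|\le K^t/t!$. Suppose otherwise.

**A spread subfamily.** Let $s$ be the smallest integer for which some set $C$ of size $t-s$ lies in more than $K^s/s!$ members of $\mathcal F$. Then $1\le s\le t$. Choose one of these members uniformly, list its elements outside $C$ in uniformly random order, and pad with blanks to length $t$. Call the result $U$. By minimality of $s$, any $j\ge1$ of its positions equal prescribed indices with probability at most
$$
\frac{K^{s-j}/(s-j)!}{K^s/s!}\cdot\frac{(s-j)!}{s!}=K^{-j}.
$$
So $U$ is $K$-spread. Let $U'$ be an independent copy.

**A bad cross-validation scheme.** Fix a value $u$ of $U$. The classifier built from $B-C-u$ misclassifies $z_{u_1}$. Therefore $U'$, with its entries in $u$ blanked, does not support $y_{u_1}$ at $x_{u_1}$. So there is a $K$-spread tuple $V^u$ of length $t$, independent of $U'$, with
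$$
\mathbb E\,\ell\big(z_{u_1},f(B-C-u-U'-V^u)\big)\ge\tfrac12 .
$$
Given $U$, draw $V$ from the law of $V^U$. The concatenation $(U,V)$ is $K$-spread and independent of $U'$. Since $\Pr(U_1\in U')\le t/K<1/4$, some value $u'$ of $U'$ satisfies
$$
\mathbb E\big[\mathbb 1[U_1\notin u']\;\ell\big(z_{U_1},f(B-C-u'-U-V)\big)\big]>\tfrac14 .
$$
Blanking the entries of $(U,V)$ that lie in $u'$ shows that $\mathrm{CV}_K(B-C-u')>1/4$. But $C\cup u'$ belongs to $\mathcal F$, a contradiction. ∎

*Proof of Corollary 2.* In a $K$-spread tuple with $I_1\neq *$, consider the positions at which its distinct indices first occur. Summing over these positions and their values gives
$$
\mathrm{CV}_K(S)\le\sum_{j=1}^{2t}\binom{2t-1}{j-1}\Big(\frac NK\Big)^j\hat r_j .
$$
If $\hat r_j\le r^j$ for all $j\le2t$, this is at most $\frac1{6t}(1+\frac1{6t})^{2t-1}\le e^{1/3}/6<1/4$. Apply Theorem 5 and Markov's inequality. ∎

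## 5 Conclusions, Open Problems, and Limitations

We have shown that the number of datapoints spent on a certificate need not grow as the certified risk shrinks. On every discriminative task distribution, a distribution-free bound comes within a factor $O(\log(1/\delta))$ of the best risk attainable with about $\log(1/\delta)$ fewer points, up to an additive $1/N$. Test set bounds and the generic PAC-Bayes theorem can miss this benchmark by a factor of nearly $N$. Our upper and lower bounds differ by a factor of order $t$, which leads to a first question.

**Open Problem 1.** *Can Theorem 2 be improved to $\mathbb E[b]=O\big(\delta^{-1/t}(\varepsilon_t(N-t)+t/N)\big)$?*

When the inputs carry information about the labelling rule, Section 4 still applies, but Corollary 2 loses a square root.

**Open Problem 2.** *Does an analogue of Theorem 2 hold for all task distributions?*

**Limitations.** The constants in Theorem 2 are large, and we do not claim numerical improvements over the binomial tail bound at $N=30$. The guarantee is most informative when the learning curve is steep. If halving the data changes the risk only by a constant factor, a test set already attains the right order. For $t>1$, the benchmark $\varepsilon_t$ can exceed the expected risk when large risks occur rarely. In Section 4, the parameters $k$, $K$ and $r$ must be fixed in advance or chosen with a union bound, and the certified classifier can differ from $f(S)$. Evaluating it takes $N^{O(t)}$ runs of $f$, and computing $\Phi_m$ requires marginal likelihoods. Making these procedures efficient remains open.

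## A Lemma for Theorem 2

**Lemma A.1.** *In the setting of Theorem 2, if $t\ge2$, then $\mathbb E\,\hat q_1^2\le11\eta^2$.*

*Proof.* Let $S'=S-\{1,2\}$, and let $g=A(S')$ for an arbitrary algorithm $A$. Draw predictions $a^*\sim g(\cdot|x_1)$ and $c^*\sim g(\cdot|x_2)$ independently. Condition on $\mu,S',x_1,x_2,a^*,c^*$, and let $\nu$ be the conditional law of $(y_1,y_2)$. Then $q(\{1\})=1-\nu(y_1|y_2)$ and $q(\{2\})=1-\nu(y_2|y_1)$.

Let $u,v,w,s$ be the probabilities under $\nu$ that neither prediction, only the first, only the second, and both predictions are wrong. We bound the contributions of these four cases to the conditional mean of $q(\{1\})q(\{2\})$.

The first case contributes
$$
u\cdot\frac v{u+v}\cdot\frac w{u+w}.
$$
This is at most $4vw$ if any of $u,v,w$ is at least $1/4$. Otherwise $s\ge1/4$, and it is at most $4s$.

The second case contributes at most
$$
\sum_{a\ne a^*}\nu(a,c^*)\,\nu(y_2\ne c^*\mid y_1=a)\le s .
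$$
The third is symmetric, and the fourth contributes at most $s$. The total is at most $4vw+7s$.

The two points are independent given the task, so $\mathbb Es=\mathbb E R_D(g)^2$. Next, $v\le\nu(y_1\ne a^*)$, and this bound depends only on $(S',x_1,a^*)$. The same holds for $w$ with $(S',x_2,c^*)$. These two bounds are independent given $(S',\mu)$, and each has conditional mean $\mathbb E[R_D(g)\mid S',\mu]$. By Jensen's inequality, $\mathbb E[vw]\le\mathbb ER_D(g)^2$.

Taking the infimum over $A$ gives $\mathbb E[q(\{1\})q(\{2\})]\le11\varepsilon^2$, where $\varepsilon=\varepsilon_t(N-t)$. By (6), the diagonal terms of $\hat q_1^2$ contribute at most $2\varepsilon/N$. Hence $\mathbb E\,\hat q_1^2\le11\varepsilon^2+2\varepsilon/N\le11\eta^2$. ∎

## B Proof of Theorem 3

We use parities near their learning threshold, an example also studied by Gastpar et al. (2024). Fix $2\le j<N$ and let $d=N-j$. Let $x$ be uniform on $\mathbb F_2^d$ and $y=\langle\theta,x\rangle$, where the task $\theta$ is uniform on $\mathbb F_2^d$.

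By a union bound over hyperplanes, $n$ inputs fail to span $\mathbb F_2^d$ with probability at most $2^{d-n}$. A consistent parity has risk zero if they span, and at most $1/2$ otherwise. Therefore
$$
\varepsilon_t(N-t)\le\big(2^{-t}\,2^{t-j}\big)^{1/t}=2^{-j/t}.\tag{8}
$$
Let $D_0$ have the same inputs and independent fair labels, so that every classifier has risk $1/2$. When the $N$ inputs span, each label vector has probability at most $2^{-d}$ under $\mathcal T$, and exactly $2^{-N}$ under $D_0$. So every event $\mathcal E$ satisfies
$$
\Pr\nolimits_{\mathcal T}(\mathcal E)\le2^j\Pr\nolimits_{D_0}(\mathcal E)+2^{-j}.\tag{9}
$$

**Part 1.** Take $j=\lfloor\log_2(1/(4\delta))\rfloor\ge2$. Then $2^{-j}\le8\delta$, and (8) gives the bound on $\varepsilon_t$. Validity implies $\Pr_{D_0}(b<1/2)\le\delta$, so (9) gives $\Pr_{\mathcal T}(b<1/2)\le1/2$.

**Part 2.** Take $j=t\lceil\log_2N\rceil$, so that (8) gives $\varepsilon_t(N-t)\le1/N$. The hypotheses imply $t\ge3$ and $\lceil\log_2N\rceil\ge2$, so $j\ge6$. Let $m$ be the size of the test set or risk set.

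Suppose $m<4j$. Both bounds are always at least $1-\delta^{1/m}$. Since $t\le2\log(1/\delta)$, this is at least $1/(16\lceil\log_2N\rceil)$.

Now suppose $m\ge4j$. Apply (2) under $D_0$ with failure probability $2^{-j-2}$, and transfer it using (9). With probability at least $1/2$ under $\mathcal T$, for all $Q$,
$$
\mathrm{kl}\big(\hat R(Q),\tfrac12\big)\le\frac{\mathrm{KL}(Q\|P)+j\log2+\log(8\sqrt m)}m\le\frac{\mathrm{KL}(Q\|P)}m+0.4.\tag{10}
$$
If $\underline p\le1/20$, then (3) implies $\hat R(Q)\le1/20$ and $\mathrm{KL}(Q\|P)/m\le\mathrm{kl}(0,1/20)<0.06$. But then the left side of (10) is at least $\mathrm{kl}(1/20,1/2)>0.49$, a contradiction. So $\underline p>1/20$ whenever (10) holds.

For the test set bound, let $Q=P$ be the point mass at the trained classifier. Then (10) forces its test error to exceed $1/20$, and the binomial tail bound is at least the test error because $\delta\le1/2$.

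In both cases, the expected bound is at least $1/40\ge1/(20\lceil\log_2N\rceil)$. ∎
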